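\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Global Convergence Rate of Deep Equilibrium Models\\ with Non-Lipschitz Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truong recently analysed gradient descent for Deep Equilibrium Models (DEQs) whose activation has two bounded derivatives, at a width cubic in the number $n$ of samples, and asked whether linear convergence extends to other activations. We remove both bounds. It suffices that the derivative is locally Lipschitz and that the activation and its two derivatives grow at most like $e^{o(s^2)}$. This class contains all polynomials, the squared ReLU and the exponential. Within it, a wide DEQ with Gaussian initialization is trained to zero loss at a linear rate, on every set of normalized non-parallel inputs, if and only if the activation is not affine. A nearly quadratic width is enough. Since the layer map need not be a contraction, we prove the stability of the equilibrium by Gaussian conditioning, and we control every pre-activation during training by a leave-one-neuron-out argument.
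\end{abstract}

\section{Introduction}
Deep networks are trained by gradient methods on non-convex losses, and yet they often reach zero training error. For wide networks of finite depth there is a well-developed explanation. A Gram matrix of features or gradients is positive definite at initialization, and the weights move too little for it to degenerate \cite{Jacot,Du,OS}.

A Deep Equilibrium Model (DEQ) \cite{Bai} repeats one layer infinitely often and uses the limit as its feature vector. A convergence proof must therefore also show that this limit exists at every training step. Kawaguchi \cite{Kaw} treated linear activations. For ReLU, Gao et al.\ \cite{Gao22} treated a model with a skip connection, and Ling et al.\ \cite{Ling} treated the vanilla model at width $\tilde\Omega(n^3/\lambda_*^2)$, where $\lambda_*$ is the least eigenvalue of a population Gram matrix. Gao and Gao \cite{GG} obtained quadratic width for ReLU with an entrywise nonnegative recurrent matrix, and linear width after rescaling the initialization. The closest work to ours is that of Truong \cite{Truong}. It concerns \emph{$L$-bounded} activations, that is, $C^2$ functions with $|\varphi(0)|,\|\varphi'\|_\infty,\|\varphi''\|_\infty\le L$, and states the width $\tilde\Omega(n^3/\lambda_*^2)$ when $\varphi(0)=0$. It ends by asking whether other classes of activations enjoy a linear rate.

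All of these results for nonlinear activations keep the layer map contractive, through the condition $\|\varphi'\|_\infty\|W\|<1$ on the recurrent matrix $W$. No nonzero $W$ satisfies this condition for a nonlinear polynomial, or for the squared ReLU used in Transformers \cite{So}. Less is known outside the contractive regime. Mean-field theory predicts that stability depends on a Gaussian average of $\varphi'^2$ \cite{SCS,Poole}, and Agarwala and Schoenholz \cite{AS} derive this criterion for DEQs at initialization under a free-independence hypothesis. Borisevich \cite{Bor} trains non-contractive DEQs by a continuation method, given suitable certificates.

In this paper we answer Truong's question for plain gradient descent, with three improvements.
\begin{itemize}
\item \emph{Activations.} The derivatives may grow like $e^{o(s^2)}$, and non-affinity is then necessary and sufficient. In particular polynomials qualify, although a polynomial network of fixed depth cannot fit large data sets.
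\item \emph{Width.} The width $\tilde\Omega(n^2/\lambda_*^2)$ suffices under polynomial growth, and $(n/\lambda_*)^{2+o(1)}$ suffices in general. We do not need $\varphi(0)=0$.
\item \emph{Initialization.} The operator-norm condition is replaced by mean-field stability, which is a weaker requirement already for $L$-bounded activations.
\end{itemize}
We build on three known techniques. The first is Gaussian conditioning \cite{Bolt,BM}, which was applied to tied weights in \cite{Yang,Ling}. The second is the path-length analysis of gradient descent in \cite{OS}. The third is the leave-one-out analysis of iterative algorithms \cite{Ma,HI}.

\section{Problem setting}
We use the model of \cite{Ling,Truong}. Given inputs $X=[x_1,\dots,x_n]\in\R^{d\times n}$ and weights $W\in\R^{m\times m}$, $U\in\R^{m\times d}$, $a\in\R^m$, let
\begin{align}
T^{(0)}=0,\qquad T^{(l)}=\varphi(WT^{(l-1)}+UX).\label{rec}
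\end{align}
The equilibrium point is $T=\lim_l T^{(l)}$, when this limit exists, and the prediction is $\hat y=T^\top a$. With $\theta=\mathrm{vec}(W,U,a)$ and labels $y\in\R^n$, all weights are trained by
\[
\theta(\tau+1)=\theta(\tau)-\eta\nabla\Phi(\theta(\tau)),\qquad \Phi(\theta)=\tfrac12\|\hat y-y\|^2 .
\]
We put $G=T^\top T$ and $\lambda_\tau=\lambda_{\min}(G(\tau))$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix, and $e_k$ is a coordinate vector.

\begin{definition}
An activation $\varphi\in C^1(\R)$ is \emph{admissible} if $\varphi'$ is locally Lipschitz and
\[
M(s):=1+\operatorname*{ess\,sup}_{|u|\le s}\big(|\varphi(u)|+|\varphi'(u)|+|\varphi''(u)|\big)
\]
satisfies $\log M(s)=o(s^2)$ as $s\to\infty$.
\end{definition}

Every $L$-bounded activation is admissible. So are all polynomials, $\max(s,0)^2$, $e^s$, $s\sin s$ and $\sin(s^2)$. A growth restriction of this order is unavoidable: for $\varphi(s)=e^{s^2/8}$, the first layer already has infinite second moment under Assumption 1 below.

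\begin{definition}
For $\sigma_w>0$ put $\sigma^2=2\sigma_w^2$. With $g\sim\cN(0,1)$, let
\[
V(q)=2+\sigma^2\E\varphi(\sqrt q\,g)^2,\qquad q_1=2,\qquad q_{l+1}=V(q_l).
\]
We call $\sigma_w$ \emph{subcritical} if $q_l$ tends to a finite limit $q_*$ and
\[
|V'(q_*)|<1,\qquad \chi:=\sigma^2\E\varphi'(\sqrt{q_*}\,g)^2<1 .
\]
\end{definition}

For an admissible activation all small $\sigma_w$ are subcritical. For an $L$-bounded activation, so is the whole range $0<\sigma_w^2<1/(8L^2)$ of \cite{Truong} (Lemma \ref{lem:range}). We make two assumptions.
\begin{itemize}
\item \textbf{Assumption 1} (Random initialization). $\sigma_w$ is subcritical, and the initial weights are independent with $W_{ij}\sim\cN(0,2\sigma_w^2/m)$, $U_{ij}\sim\cN(0,2/d)$ and $a_i\sim\cN(0,1/m)$.
\item \textbf{Assumption 2} (Input data). $\|x_i\|=\sqrt d$, no two inputs are parallel, and $|y_i|\le y_{\max}$ for a constant $y_{\max}$.
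\end{itemize}
The variance $2/d$ is that of \cite{Ling}. It is printed as $2/m$ in \cite{Truong}, but the population Gram matrix used there corresponds to $2/d$.

\section{Main results}
Let $K$ be the population Gram matrix of Section \ref{sec:K}, and let $\lambda_*=\lambda_{\min}(K)$. Neither depends on $m$. By Theorem \ref{thm:K}, $\lambda_*>0$ whenever $\varphi$ is not affine.

\begin{theorem}\label{thm:main}
Let $\varphi$ be admissible, let Assumptions 1 and 2 hold, and suppose $\lambda_*>0$. For every $\nu>0$ there is a constant $C=C(\varphi,\sigma_w,y_{\max},\nu)$ with the following property. Put $\Lambda_m=\log m+M(C\sqrt{\log m})$, and suppose that
\begin{align}
m\ge\max\Big\{C,\ d,\ \Lambda_m^{C}\,\frac{n^2}{\lambda_*^2}\Big\},\qquad
0<\eta\le\frac{\Lambda_m^{-C}}{m\|K\|+\|X\|^2}.\label{cond}
\end{align}
Then, with probability at least $1-m^{-\nu}$, the following hold for all $\tau\ge0$.
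\begin{itemize}
\item The recursion \eqref{rec} at $\theta(\tau)$ converges geometrically, $\Phi$ is continuously differentiable near $\theta(\tau)$, and $\|\theta(\tau)-\theta(0)\|\le m^{-1/4}$.
\item $\lambda_\tau\ge\lambda_0/2\ge m\lambda_*/4$ and $\|\nabla\Phi(\theta(\tau))\|^2\ge\lambda_0\Phi(\theta(\tau))$.
\item The loss tends to zero at a linear rate:
\[
\Phi(\theta(\tau))\le\Big(1-\eta\frac{\lambda_0}{2}\Big)^\tau\Phi(\theta(0)).
\]
\end{itemize}
\end{theorem}

We always have $\Lambda_m=m^{o(1)}$, and $\Lambda_m$ is polylogarithmic when $M$ grows polynomially. Also $m\|K\|+\|X\|^2=O(mn)$. If $\varphi$ is $L$-bounded and $\sigma_w^2<1/(8L^2)$, the first item and \eqref{Wnorm} below give $\|W(\tau)\|\le2\sigma+o(1)<1/L$. Thus all the conclusions of the main theorem of \cite{Truong} are recovered at the smaller width.

Even for $L$-bounded activations, Theorem \ref{thm:main} cannot be obtained by checking the hypotheses of that theorem. One of them implies $\lambda_0\ge8L^2\|a(0)\|^2\|T(0)\|_F^2$. Since $\|T(0)\|_F^2\ge n\lambda_0$, this forces $8nL^2\|a(0)\|^2\le1$, whereas $\|a(0)\|\approx1$ under Assumption 1.

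Our proof truncates $\varphi$ at a level of order $\sqrt{\log m}$, which leaves two difficulties. First, the truncated layer map has a Lipschitz constant that grows with $m$. We show that a product of its Jacobians, of any length, costs only a fixed power of this constant. Second, the truncation must never become active. Training can move a pre-activation vector by about $\sqrt{n/\lambda_*}$ in Euclidean norm, so a coordinatewise argument is required.

\section{The population Gram matrix $K$}\label{sec:K}
For $|t|\le q_*$ let $Q(t)=\E\varphi(u)\varphi(v)$, where $(u,v)$ is a centred Gaussian pair with variances $q_*$ and covariance $t$. Let $\mu_j$ be the coefficients of $\varphi(\sqrt{q_*}\,\cdot)$ in the normalized Hermite basis. The standard identities for dual activations \cite{DFS} are
\[
Q(t)=\sum_{j\ge0}\mu_j^2(t/q_*)^j,\qquad \sum_{j\ge0}j\mu_j^2=q_*\E\varphi'(\sqrt{q_*}\,g)^2 .
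\]
Hence $\sigma^2Q$ is $\chi$-Lipschitz, and $|\sigma^2Q|\le q_*-2$. For $|s|\le1$, the map $t\mapsto2s+\sigma^2Q(t)$ is therefore a contraction of $[-q_*,q_*]$.

\begin{definition}
Let $\Sigma(s)$ be the fixed point of this contraction. The population Gram matrix is given by $K_{ij}=Q(\Sigma(x_i^\top x_j/d))$.
\end{definition}

For Lipschitz non-polynomial activations, positive definiteness of the limiting kernel was proved in \cite{Gao23}. The next result shows that at infinite depth only affine activations fail.

\begin{theorem}\label{thm:K}
Let $\varphi$ be admissible and let Assumptions 1 and 2 hold.
\begin{itemize}
\item[(a)] If $\varphi$ is not affine, then $\lambda_*>0$. If moreover $|x_i^\top x_j|/d\le n^{-\alpha}$ for all $i\ne j$ and some $\alpha>0$, then $\lambda_*\ge c(\varphi,\sigma_w,\alpha)>0$.
\item[(b)] If $\varphi$ is affine and $n>d+1$, then $\inf_\theta\Phi>0$ for Lebesgue-almost every $y$, at every width.
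\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:K}. Theorems \ref{thm:main} and \ref{thm:K} together give the characterization stated in the abstract.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We fix some conventions and then state five auxiliary results, which are proved in the Appendix. Put
\begin{gather*}
\bar q=1+\sup_lq_l,\qquad B=\sqrt{8(\nu+9)\bar q\log m},\qquad \Lambda=\log m+M(B+1)=m^{o(1)},\\
\ell=\lceil\log^2m\rceil,\qquad \rho=\sqrt{n/\lambda_*},\qquad \eps=\rho^2/\sqrt m .
\end{gather*}
By taking the constant in \eqref{cond} large, we may assume that $m$ is large and that
\[
\eps\le\Lambda^{-C_*},\qquad \eta\,(m\|K\|+\|X\|^2)\le\Lambda^{-C_*},
\]
where the constant $C_*$ is chosen last. From now on $C$ is a constant that may change from line to line. We write $u\lesssim v$, or $u=\tO(v)$, if $|u|\le\Lambda^cv$ for a constant $c$ that does not depend on $C_*$. A quantity that is $\lesssim\eps$ is thus below any prescribed negative power of $\Lambda$. Since $\lambda_*\le K_{11}=Q(q_*)$, we have $1\le n\le C\rho^2\le C\sqrt m$ and $\rho/\sqrt m\le C\eps$.

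An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $m^{-\omega(1)}$. We intersect polynomially many such events freely. For example, $\|a(0)\|\le2$ w.o.p. An $m\times m$ standard Gaussian matrix has norm above $2\sqrt m+t$ with probability at most $e^{-t^2/2}$ \cite{DS}, so w.o.p.
\begin{align}
\|W(0)\|\le2\sigma+o(1).\label{Wnorm}
\end{align}

Let $\psi$ be the product of $\varphi$ with a cutoff that equals $1$ on $[-B,B]$, vanishes outside $[-B-1,B+1]$, and has $C^2$ norm bounded by an absolute constant. Then, almost everywhere,
\begin{align}
|\psi(s)|+|\psi'(s)|+|\psi''(s)|\le C\min\{M(|s|),\Lambda\}.\label{psi}
\end{align}
The \emph{truncated network} uses $\psi$ in place of $\varphi$. For a training input $x$, its layers are
\[
z^0=0,\qquad h^l=Wz^{l-1}+Ux,\qquad z^l=\psi(h^l).
\]
We display the input only when necessary. All statements below hold for each of the $n$ inputs.

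\begin{proposition}\label{prop:forward}
W.o.p., at $\theta(0)$ and for all $l\le\ell$ and $i,j\in[n]$,
\[
2+\frac{\sigma^2}{m}\|z^l\|^2=q_{l+1}+\tO(m^{-1/2}),\qquad \|h^{\ell+1}-h^\ell\|\lesssim1,\qquad
\frac1m z^\ell(x_i)^\top z^\ell(x_j)=K_{ij}+\tO(m^{-1/2}).
\]
\end{proposition}

As a reference sequence we take $\tilde h^l=h^{\min(l,\ell)}$ at $\theta(0)$, and we put $\tilde D_l=\diag\psi'(\tilde h^l)$.

To treat all layers at once, we use lower triangular block arrays indexed by the layers $l,s\ge1$. Let $\cW$ have blocks $W$ at the positions $(l+1,l)$ and zeros elsewhere. Let $\cD$ be block diagonal, with diagonal matrices $D_l$ as blocks. Define $\cR(W,\cD)=(I-\cW\cD)^{-1}\cW$. Its nonzero blocks are
\[
R_{ls}=WD_{l-1}W\cdots D_{s+1}W\qquad(l>s),
\]
and it solves the linearized recursion:
\begin{align}
\delta=\cW(\cD\delta+\alpha)+\phi\quad\Longrightarrow\quad\delta=\cR\alpha+(I+\cR\cD)\phi.\label{lin}
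\end{align}
For $\gamma\in(0,1)$, the norm $\tn{\cR}=\sup_l\sum_{s\le l}\gamma^{s-l}\|R_{ls}\|$ is submultiplicative. We define $\tn{\cR}_{\max}$ in the same way from $\|R_{ls}\|_{\max}$. The next two results take the place of contractivity.

\begin{proposition}\label{prop:stable}
There is a constant $\gamma<1$ such that, w.o.p., $\tilde\cR=\cR(W(0),\tilde\cD)$ satisfies $\tn{\tilde\cR}\lesssim1$ and $\tn{\tilde\cR}_{\max}\lesssim m^{-1/2}$.
\end{proposition}

\begin{lemma}\label{lem:robust}
On the event of Proposition \ref{prop:stable}, suppose that
\[
\|W-W(0)\|\lesssim\rho/\sqrt m,\qquad \sup_l\|D_l\|\le\Lambda^2,\qquad \sup_l\|D_l-\tilde D_l\|_F\lesssim\rho .
\]
If $C_*$ is large enough, then $\tn{\cR(W,\cD)}\le\Lambda^{c_1}$ and $\tn{\cR(W,\cD)}_{\max}\lesssim\rho/\sqrt m$. The constant $c_1$ does not depend on the exponents implicit in the hypotheses.

If $D$ is diagonal with $\|D\|\le\Lambda^2$ and $\|D-\tilde D_\ell\|_F\lesssim\rho$, then $R(W,D):=(I-WD)^{-1}W$ exists, $\|R(W,D)\|\lesssim1$, and $\|R(W,D)\|_{\max}\lesssim\rho/\sqrt m$.
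\end{lemma}

\begin{proposition}\label{prop:gd}
W.o.p., gradient descent on the truncated network satisfies all the conclusions of Theorem \ref{thm:main}.
\end{proposition}

\begin{proposition}\label{prop:sup}
With probability at least $1-3m^{-\nu-1}$, every iterate of gradient descent on the truncated network has a neighbourhood on which $\|h^l(x_i)\|_\infty\le B$ for all $l\ge1$ and $i\in[n]$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The events of Propositions \ref{prop:gd} and \ref{prop:sup} hold together with probability at least $1-m^{-\nu}$. Since $\psi=\varphi$ on $[-B,B]$, the original and the truncated recursions agree, layer by layer, near every iterate of the truncated dynamics. The two losses and their gradients therefore agree there. By induction on $\tau$ the two trajectories coincide, and Proposition \ref{prop:gd} gives the theorem.
\end{proof}

\section{Checking the conditions of Theorem \ref{thm:main}}
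Differentiating under the integral gives
\begin{align}
V'(q)=\frac{\sigma^2}{q}\,\E[\varphi(H)\varphi'(H)H],\qquad H\sim\cN(0,q).\label{Vprime}
\end{align}

\begin{lemma}\label{lem:range}
If $\varphi$ is admissible, every sufficiently small $\sigma_w>0$ is subcritical. If $\varphi$ is $L$-bounded, every $\sigma_w>0$ with $\sigma_w^2<1/(8L^2)$ is subcritical.
\end{lemma}
\begin{proof}
For small $\sigma$, the map $V$ is a contraction of $[2,3]$, and $\chi=O(\sigma^2)$. In the $L$-bounded case $\chi\le\sigma^2L^2<1/4$, and \eqref{Vprime} gives $|V'(q)|\le\sigma^2L^2(1+q^{-1/2})<1/2$ on $[2,\infty)$.
\end{proof}

\begin{example}
Let $\varphi(s)=s^2$, so that $V(q)=2+3\sigma^2q^2$. If $24\sigma^2<1$, then $q_l$ increases to the smaller fixed point, where $V'(q_*)=1-\sqrt{1-24\sigma^2}$ and $\chi=\frac23V'(q_*)$. Theorem \ref{thm:main} therefore applies for all $0<\sigma_w^2<1/48$. For $\sigma_w^2>1/48$ the variances $q_l$ diverge.
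\end{example}

\begin{example}
For the squared ReLU, $V(q)=2+\frac32\sigma^2q^2$. The same computation gives the range $0<\sigma_w^2<1/24$.
\end{example}

\begin{example}
For $\varphi(s)=\sin s$, we have $V'(q)=2\sigma_w^2e^{-2q}$ and $\chi=\sigma_w^2(1+e^{-2q_*})$, with $q_*\ge2$. Hence Theorem \ref{thm:main} applies for $0<\sigma_w^2\le0.98$. The contraction argument requires $\sigma_w^2<1/8$.
\end{example}

\section{Conclusion}
Bounded derivatives are not needed for the linear convergence of gradient descent on DEQs. Every non-affine admissible activation works, at nearly quadratic width and for every subcritical initialization. Our class does not contain activations with a discontinuous derivative, such as ReLU. Outside the contractive regime we do not claim that the equilibrium equation has a unique solution; the model uses the one selected by \eqref{rec}. The conclusion $\lambda_0>0$ requires $m\ge n$, and we have not determined the optimal width between $n$ and $n^2$.

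\appendix
\section{Proof of Proposition \ref{prop:forward}}\label{app:forward}
In this appendix and the next, $W=W(0)$ and $U=U(0)$. Expectations and $L^p$ norms refer to an independent standard Gaussian vector $g$, with everything else held fixed.

Let $(\omega,\omega_0)$ be $(\psi,\varphi)$ or $(\psi',\varphi')$. For $\|\xi\|^2,\|\xi'\|^2\le\bar q$, we have
\begin{align}
\|\omega(\xi^\top g)\|_{L^4}\le C,\qquad
\|\omega(\xi^\top g)-\omega(\xi'^\top g)\|_{L^4}\le C\|\xi-\xi'\|,\qquad
\|(\omega-\omega_0)(\xi^\top g)\|_{L^4}\le\frac1m.\label{mom}
\end{align}
Indeed, all moments of $M(|\xi^\top g|)$ are bounded by constants, by admissibility. The three bounds then follow from \eqref{psi}, H\"older's inequality and $\mathbb P(|\xi^\top g|>B)\le2m^{-36}$. Note that no factor $\Lambda$ appears in \eqref{mom}.

A \emph{procedure} is a sequence of at most $\log^5m$ queries. A right query returns $Wv$ and a left query returns $W^\top v$, where $v$ is a measurable function of $U$ and the earlier answers. The type of each query is fixed in advance. Let $E$ and $F$ be the matrices with orthonormal columns obtained by applying Gram--Schmidt to the right and the left query vectors, respectively. When a query vector is linearly dependent on the earlier ones, we add an arbitrary new column by a fixed measurable rule.

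\begin{lemma}\label{lem:cond}
On an extended probability space there are independent standard Gaussian matrices $\Gamma,\Gamma'$, independent of $U$, such that $A=\sigma m^{-1/2}\Gamma E^\top$ and $A'=\sigma m^{-1/2}\Gamma'F^\top$ have the following properties.
\begin{itemize}
\item[(i)] $Wv=Av$ for every right query vector $v$ that precedes all left queries.
\item[(ii)] W.o.p., $\|Wv-Av-A'^\top v\|\lesssim m^{-1/2}\|v\|$ for all $v$ in the range of $E$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\mathsf W=\sqrt m\,W/\sigma$. Let $E_*,F_*$ consist of the columns created so far, and regard $\mathsf WE_*$ and $\mathsf W^\top F_*$ as revealed. Given the past, $(I-F_*F_*^\top)\mathsf W(I-E_*E_*^\top)$ has the law it would have for an independent standard Gaussian $\mathsf W$. This follows by induction, because orthogonal components of a standard Gaussian are independent.

When a column $\mathsf e$ is added to $E_*$, or a column $\mathsf f$ to $F_*$, define respectively
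\[
\Gamma_{\mathsf e}=(I-F_*F_*^\top)\mathsf W\mathsf e+F_*\mathsf n,\qquad
\Gamma'_{\mathsf f}=(I-E_*E_*^\top)\mathsf W^\top\mathsf f+E_*\mathsf n,
\]
with a fresh standard Gaussian vector $\mathsf n$ each time. Each of these vectors is $\cN(0,I_m)$ given the past. We take them as the columns of $\Gamma$ and $\Gamma'$. Statement (i) is then immediate.

If $\mathsf f$ precedes $\mathsf e$, then $\mathsf e$ is orthogonal to the columns of $E$ that precede $\mathsf f$, so $\mathsf f^\top\mathsf W\mathsf e=\langle\Gamma'_{\mathsf f},\mathsf e\rangle$. Hence
\[
\mathsf W\mathsf e=\Gamma_{\mathsf e}+\sum_{\mathsf f\text{ before }\mathsf e}\big(\langle\Gamma'_{\mathsf f},\mathsf e\rangle-\langle\mathsf f,\Gamma_{\mathsf e}\rangle\big)\mathsf f .
\]
In matrix form, $\mathsf WE=\Gamma+F\Gamma'^\top E-F\Xi$. Here $\Xi_{\mathsf f\mathsf e}$ equals $\langle\mathsf f,\Gamma_{\mathsf e}\rangle$ if $\mathsf f$ precedes $\mathsf e$, and $\langle\Gamma'_{\mathsf f},\mathsf e\rangle$ otherwise. Each of these at most $\log^{10}m$ entries is $\cN(0,1)$. So $\|\Xi\|\lesssim1$ w.o.p., which proves (ii).
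\end{proof}

\begin{lemma}\label{lem:lln}
Let $g_1,\dots,g_m$ be independent standard Gaussian vectors of dimension at most $2\log^5m$. W.o.p., $\max_k\|g_k\|\le\log^3m$ and
\[
\Big|\frac1m\sum_{k=1}^m\prod_{j=1}^4\omega_j(w_j^\top g_k)-\E\prod_{j=1}^4\omega_j(w_j^\top g)\Big|\lesssim m^{-1/2},
\]
simultaneously for all $\omega_j\in\{1,\mathrm{id},\psi,\psi'\}$ and all $\|w_j\|^2\le\bar q$.
\end{lemma}
\begin{proof}
We have $\mathbb P(\|g\|>\log^3m)\le e^{-\log^5m}$. We may therefore insert the indicator of $\|g\|\le\log^3m$, which changes the expectation by less than $1/m$. The summands are then bounded, and Lipschitz in $(w_j)$, with constants $\lesssim1$. Apply Hoeffding's inequality on a $(1/m)$-net, which has $\exp(O(\log^6m))$ points.
\end{proof}

Now consider any procedure that begins with the right queries $z^1,\dots,z^\ell$ for one or two inputs. Let $E_0$ be an orthonormal basis of the span of these inputs, and let $g_k$ be the $k$-th row of $[\sqrt{d/2}\,UE_0,\ \Gamma,\ \Gamma']$. These rows are independent standard Gaussian vectors. By Lemma \ref{lem:cond}(i), for $l\le\ell+1$,
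\begin{align}
h^l_k=\xi_l^\top g_k,\qquad \xi_l=\big(\sqrt{2/d}\,E_0^\top x,\ \sigma m^{-1/2}E^\top z^{l-1},\ 0\big).\label{xi}
\end{align}
The vectors $\xi_l$ are random, but Lemma \ref{lem:lln} is uniform. We work on its event.

\emph{Variances.} We have $\|\xi_1\|^2=2$. As long as $\|\xi_l\|^2\le\bar q$, Lemma \ref{lem:lln} and \eqref{mom} give
\[
\|\xi_{l+1}\|^2=2+\sigma^2\|z^l\|^2/m=V(\|\xi_l\|^2)+\tO(m^{-1/2}).
\]
The function $V$ is $C^1$, and it is a strict contraction near $q_*$. All but a constant number of the $q_l$ lie well inside that neighbourhood. By induction,
\begin{align}
\|\xi_l\|^2=q_l+\tO(m^{-1/2})\qquad(l\le\ell+1),\label{var}
\end{align}
and $q_l\to q_*$ geometrically. This proves the first claim of the proposition.

\emph{Increments.} Write $\psi(u)-\psi(v)=(u-v)\int_0^1\psi'(v+t(u-v))\,dt$. Square this identity and apply Lemma \ref{lem:lln} under the double integral, with $\xi_{l+1}-\xi_l$ normalized to unit length. This gives
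\[
\|\xi_{l+2}-\xi_{l+1}\|^2=\sigma^2\|\psi(\xi_{l+1}^\top g)-\psi(\xi_l^\top g)\|_{L^2}^2+\tO(m^{-1/2})\|\xi_{l+1}-\xi_l\|^2 .
\]
If $\|\xi\|^2=\|\xi'\|^2=q_*$, then
\[
\sigma^2\|\varphi(\xi^\top g)-\varphi(\xi'^\top g)\|_{L^2}^2=2\sigma^2\big(Q(q_*)-Q(\xi^\top\xi')\big)\le\chi\|\xi-\xi'\|^2 .
\]
Apply this to the rescaled vectors $\bar\xi_l=\sqrt{q_*}\,\xi_l/\|\xi_l\|$, and use \eqref{mom} and \eqref{var}. We get
\[
\|\xi_{l+2}-\xi_{l+1}\|\le(\sqrt\chi+o(1))\|\xi_{l+1}-\xi_l\|+C|q_l-q_*|+C|q_{l+1}-q_*|+\tO(m^{-1/2}).
\]
Hence, for a constant $\gamma_0<1$,
\begin{align}
\|\xi_{l+1}-\xi_l\|\le C\gamma_0^l+\tO(m^{-1/2})\qquad(l\le\ell).\label{inc}
\end{align}
In particular $\|h^{\ell+1}-h^\ell\|\le\sqrt m\,(\log^3m)\,\|\xi_{\ell+1}-\xi_\ell\|\lesssim1$.

\emph{Inner products.} Put $t=\bar\xi_\ell(x_i)^\top\bar\xi_\ell(x_j)$ and $s=x_i^\top x_j/d$. By Lemma \ref{lem:lln}, \eqref{mom} and \eqref{var}, we have $z^\ell(x_i)^\top z^\ell(x_j)/m=Q(t)+\tO(m^{-1/2})$. By \eqref{xi}--\eqref{inc},
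\[
t=\xi_{\ell+1}(x_i)^\top\xi_{\ell+1}(x_j)+\tO(m^{-1/2})=2s+\sigma^2Q(t)+\tO(m^{-1/2}).
\]
Since $\sigma^2Q$ is $\chi$-Lipschitz with $\chi<1$, it follows that $t=\Sigma(s)+\tO(m^{-1/2})$. This proves the last claim.\qed

\section{Proof of Proposition \ref{prop:stable}}
Put $\kappa=\max\{\sqrt\chi,|V'(q_*)|\}$ and $\gamma_1=(1+\kappa)/2$. Let $l_0$ be a constant to be chosen below. In this appendix $R_{ls}$ are the blocks of $\tilde\cR$. Fix $l_0\le s\le\ell$, $1\le j\le\ell$ and $k\in[m]$, and put $R=R_{s+j,s}$.

The idea is to include a power iteration for $R$ among the queries, so that Lemma \ref{lem:cond} applies to a nearly extremal vector. Our procedure first computes the forward pass, as in Appendix \ref{app:forward}. It then computes
\[
v_0=(R^\top R)^\ell e_k,\qquad v_t=\tilde D_{s+t}Wv_{t-1}\quad(1\le t<j),\qquad Rv_0=Wv_{j-1}.
\]
This takes at most $3\ell^2$ queries, and every $v_t$ lies in the range of $E$. We work on the events of Lemmas \ref{lem:cond} and \ref{lem:lln} for this procedure.

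\emph{Step 1: four estimates.} Let $\zeta=\sigma m^{-1/2}z^{\ell-1}$, so that $\|\zeta\|^2\le\bar q$. We claim that there is a constant $C_1$ with the following property. For every $\delta>0$, if $l_0$ and $m$ are large enough, then all $D=\tilde D_l$ with $l\ge l_0$ and all $v$ in the range of $E$ satisfy
\begin{align}
\|A'^\top DA\|&\lesssim m^{-1/2}, & \|A'^\top D\|&\le\kappa+\delta,\label{ab}\\
\|DAv\|&\le(\kappa+\delta)\|v\|+C_1|\zeta^\top v|, & |\zeta^\top DAv|&\le\kappa|\zeta^\top v|+\delta\|v\|.\label{cd}
\end{align}
To prove this, we may assume $l\le\ell$ and $\|v\|=1$. Let $w\in\R^m$ be a unit vector, and put
\[
Y=(0,E^\top v,0)^\top g,\qquad Y'=(0,0,F^\top w)^\top g,\qquad H=\bar\xi_\ell^\top g .
\]
By Lemma \ref{lem:lln}, up to errors $\tO(m^{-1/2})$,
\begin{align*}
w^\top A'^\top DAv&\approx\sigma^2\E[Y'\psi'(\xi_l^\top g)Y], &
\|DA'w\|^2&\approx\sigma^2\E[\psi'(\xi_l^\top g)^2Y'^2],\\
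\|DAv\|^2&\approx\sigma^2\E[\psi'(\xi_l^\top g)^2Y^2], &
\zeta^\top DAv&\approx\sigma^2\E[\psi(\xi_{\ell-1}^\top g)\psi'(\xi_l^\top g)Y].
\end{align*}
The variable $Y'$ is centred, has variance at most $1$, and is independent of $(Y,H,\xi_l^\top g)$. So the first expectation vanishes. In the other three we may replace $\psi'(\xi_l^\top g)$ by $\varphi'(H)$, and $\psi(\xi_{\ell-1}^\top g)$ by $\varphi(H)$. By \eqref{mom}, \eqref{var} and \eqref{inc}, this costs at most $C\gamma_0^{l_0}+o(1)$. After the replacement the second expression is at most $\chi$, which proves \eqref{ab}.

Next write $Y=\beta H/q_*+Y^\perp$. Here $\beta=\E[YH]=\zeta^\top v+o(1)$, and $Y^\perp$ is centred, independent of $H$, and of variance at most $1$. Therefore, using \eqref{Vprime},
\[
\sigma\|\varphi'(H)Y\|_{L^2}\le\sqrt\chi+C_1|\beta|,\qquad \sigma^2\E[\varphi(H)\varphi'(H)Y]=V'(q_*)\beta .
\]
This proves \eqref{cd}.

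\emph{Step 2: a Lyapunov function.} Put $u_t=Wv_t-Av_t$ and $D=\tilde D_{s+t+1}$. Then $v_{t+1}=DAv_t+Du_t$. By Lemma \ref{lem:cond}(ii), $\|u_{t+1}\|\le\|A'^\top v_{t+1}\|+\tO(m^{-1/2})\|v_{t+1}\|$. Since $\|D\|\le C\Lambda$, Step 1 yields
\begin{align*}
|\zeta^\top v_{t+1}|&\le\kappa|\zeta^\top v_t|+\delta\|v_t\|+C\Lambda\|u_t\|,\\
\|v_{t+1}\|&\le C_1|\zeta^\top v_t|+(\kappa+\delta)\|v_t\|+C\Lambda\|u_t\|,\\
\|u_{t+1}\|&\le\tO(m^{-1/2})\|v_t\|+(\kappa+2\delta)\|u_t\|.
\end{align*}
Choose $C_2=C_1/(\gamma_1-\kappa)$, then $\delta$ with $(C_2+3)\delta\le\gamma_1-\kappa$, and then $l_0$. For large $m$, the quantity
\[
N_t=C_2|\zeta^\top v_t|+\|v_t\|+\Lambda^2\|u_t\|
\]
satisfies $N_{t+1}\le\gamma_1N_t$. Also $N_0\lesssim\|v_0\|$, by \eqref{Wnorm} and $\|A\|\le\sigma\log^3m$. Hence $\|Rv_0\|\lesssim\gamma_1^j\|v_0\|$. This is a statement about $(W,U)$ alone, and w.o.p.\ it holds for all inputs and all $s,j,k$.

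\emph{Step 3: operator norms.} Assume $R\ne0$. The sequence $\pi_p=e_k^\top(R^\top R)^pe_k$ is log-convex, with $\pi_0=1$. Taking a trace shows that some $k$ has $\pi_{2\ell+1}\ge\|R\|^{4\ell+2}/m$. For this $k$,
\[
\frac{\|Rv_0\|^2}{\|v_0\|^2}=\frac{\pi_{2\ell+1}}{\pi_{2\ell}}\ge\pi_{2\ell+1}^{1/(2\ell+1)}\ge\frac{\|R\|^2}{4}.
\]
Thus $\|R_{s+j,s}\|\lesssim\gamma_1^j$ for $l_0\le s\le\ell$ and $j\le\ell$. This extends to $s>\ell$, where the block depends only on $j$. It also extends to $s<l_0$, since the first $l_0$ factors cost at most $(C\Lambda)^{l_0}$. Longer products are cut into pieces of length $\ell$ by means of $R_{ls}=R_{lt}\tilde D_tR_{ts}$. As $\Lambda^c\le\gamma_1^{-\ell/2}$ for any constant $c$ and large $m$, we obtain
\begin{align}
\|R_{ls}\|\lesssim\gamma_1^{(l-s)/2}\qquad\text{for all }l>s.\label{op}
\end{align}

\emph{Step 4: entries.} If $l-s>\ell$, then \eqref{op} already gives $\|R_{ls}\|_{\max}\le m^{-1/2}\gamma_1^{(l-s)/4}$. If $l-s\le\ell$, we may assume $s\le\ell$, and we compute the forward pass and $R_{ls}e_k$ by right queries only. The last query vector $v$ is $e_k$ or $\tilde D_{l-1}R_{l-1,s}e_k$. By Lemma \ref{lem:cond}(i), Lemma \ref{lem:lln} and \eqref{op}, w.o.p.
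\[
\|R_{ls}e_k\|_\infty=\|Av\|_\infty\le\sigma m^{-1/2}(\log^3m)\|v\|\lesssim m^{-1/2}\gamma_1^{(l-s)/2}.
\]
The proposition follows with $\gamma=\gamma_1^{1/8}$.\qed

\section{Proof of Lemma \ref{lem:robust}}
For diagonal matrices $P,P'$ and arbitrary matrices $R,R'$, we have
\begin{align}
\|PRP'\|\le\|P\|_F\|R\|_{\max}\|P'\|_F,\qquad \|RPR'\|_{\max}\le\|R\|_{\max}\|P\|_F\|R'\|.\label{elem}
\end{align}
Put $\cP=\cD-\tilde\cD$. The first inequality gives $\tn{\cP\tilde\cR\cP}\lesssim\rho^2/\sqrt m=\eps$, so $\tn{(\cP\tilde\cR)^2}\le1/2$. The array $\cR_1=\cR(W(0),\cD)$ satisfies
\[
\cR_1=\tilde\cR(I+\cP\tilde\cR)\sum_{j\ge0}(\cP\tilde\cR)^{2j},\qquad \cR_1=\tilde\cR+\tilde\cR\cP\cR_1 .
\]
The first identity gives $\tn{\cR_1}\le2\tn{\tilde\cR}(1+2\Lambda^2\tn{\tilde\cR})$. This bound does not involve the exponents in the hypotheses. The second identity and \eqref{elem} give $\tn{\cR_1}_{\max}\lesssim\rho/\sqrt m$.

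Next, $\cR=\cR(W,\cD)$ satisfies
\[
\cR-\cR_1=(I+\cR_1\cD)(\cW-\cW(0))(I+\cD\cR).
\]
Restrict this identity to finitely many layers, so that all norms are finite. It gives $\tn{\cR-\cR_1}\lesssim(\rho/\sqrt m)(1+\tn{\cR})$. Since $\rho/\sqrt m\le C\eps$, we conclude that $\tn{\cR}\le2\tn{\cR_1}+1$ and $\tn{\cR-\cR_1}\lesssim\rho/\sqrt m$, uniformly in the number of layers. This proves the first part.

For the second part, take $D_l=\tilde D_l$ for $l<\ell$ and $D_l=D$ for $l\ge\ell$. Then $R_{ls}=(WD)^{l-s-1}W$ for $s\ge\ell$. Letting $l\to\infty$ in the first part gives $\sum_j\|(WD)^jW\|\lesssim1$ and $\sum_j\|(WD)^jW\|_{\max}\lesssim\rho/\sqrt m$. So the Neumann series of $WD$ converges, and the bounds follow.\qed

\section{Proof of Proposition \ref{prop:gd}}
Let $\Pi_0=I$, and let $\Pi_k=I-e_ke_k^\top$ for $k\in[m]$. By \emph{network $k$} we mean the recursion
\[
z^0=0,\qquad h^l=Wz^{l-1}+Ux,\qquad z^l=\Pi_k\psi(h^l).
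\]
Network $0$ is the truncated network. In network $k\ge1$, neuron $k$ is muted; these networks are needed in Appendix \ref{app:sup}. Let
\[
\cB=\{\theta:\|\theta-\theta(0)\|\le\Lambda^2\rho/\sqrt m\}.
\]
We work on the events of \eqref{Wnorm} and of Propositions \ref{prop:forward} and \ref{prop:stable}.

\begin{lemma}\label{lem:ball}
For every $k$ and every $\theta\in\cB$, the layers $h^l$ of network $k$ converge to a limit $h$, and
\begin{align}
\sup_l\|h^l-\tilde h^l\|\lesssim1+\sqrt m\,\|\theta-\theta(0)\|\lesssim\rho,\qquad \|h^l-h\|\lesssim\rho\,\gamma^{l-\ell}\quad(l\ge\ell).\label{near}
\end{align}
If $h^l$ belongs to network $0$ at $\theta\in\cB$, and $h'^l$ to network $k$ at $\theta'\in\cB$, then for all $l$
\begin{align}
\|h^l-h'^l\|\lesssim\sqrt m\,\|\theta-\theta'\|+\mathbf 1_{k\ne0},\qquad \|h^l-h'^l\|_\infty\lesssim\sqrt m\,\|\theta-\theta'\|+\eps.\label{cmp}
\end{align}
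\end{lemma}
\begin{proof}
Let $S(u,v)=\diag\int_0^1\psi'(v+t(u-v))\,dt$. Then $\psi(u)-\psi(v)=S(u,v)(u-v)$ and $\|S(u,v)\|\le\Lambda^2$. Moreover, for every $k\ge0$,
\[
\|\Pi_kS(u,v)-\tilde D_l\|_F\lesssim1+\|u-\tilde h^l\|+\|v-\tilde h^l\|.
\]
The sequence $\delta^l=h^l-\tilde h^l$ satisfies \eqref{lin} with $D_l=S(h^l,\tilde h^l)$, $\alpha=0$, $\phi^1=(U-U(0))x$ and
\[
\phi^{l+1}=(W-W(0))\psi(\tilde h^l)+(U-U(0))x-W(I-\Pi_k)\psi(h^l)+\mathbf 1_{l\ge\ell}\,\tilde\phi .
\]
Here $\tilde\phi$ is the increment $h^{\ell+1}-h^\ell$ of Proposition \ref{prop:forward}. Since $\|\psi\|_\infty\lesssim1$ and $d\le m$, we have $\sup_l\|\phi^l\|\lesssim1+\sqrt m\,\|\theta-\theta(0)\|$.

We show by induction that $\|\delta^l\|\le(1+\Lambda^{c_1+2})\sup_s\|\phi^s\|$. The formula \eqref{lin} for $\delta^{l+1}$ involves only $D_1,\dots,D_l$. By the induction hypothesis these satisfy the conditions of Lemma \ref{lem:robust}, and we may replace each later $D_s$ by $\tilde D_s$. That lemma then gives the bound for $\delta^{l+1}$, with the same $c_1$. This proves the first part of \eqref{near}.

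For $l\ge\ell$ we have $h^{l+2}-h^{l+1}=W\Pi_kS(h^{l+1},h^l)(h^{l+1}-h^l)$, and $\|\Pi_kS(h^{l+1},h^l)-\tilde D_l\|_F\lesssim\rho$. Lemma \ref{lem:robust} gives $\|h^{l+1}-h^l\|\lesssim\rho\gamma^{l-\ell}$. This proves convergence and the second part of \eqref{near}.

Finally, $h^l-h'^l$ satisfies \eqref{lin} with
\[
D_l=\Pi_kS(h^l,h'^l),\qquad \alpha^l=(I-\Pi_k)\psi(h^l),\qquad \phi^l=(W-W')z'^{l-1}+(U-U')x.
\]
Here $\|\alpha^l\|_1\lesssim\mathbf 1_{k\ne0}$ and $\|\phi^l\|\lesssim\sqrt m\,\|\theta-\theta'\|$. The two bounds of Lemma \ref{lem:robust} now give the two parts of \eqref{cmp}.
\end{proof}

\emph{Gradients.} At the limit $h$ of network $k$, put $z=\Pi_k\psi(h)$, $f=a^\top z$ and $D=\Pi_k\diag\psi'(h)$. Define the backward vectors by
\begin{align}
p=a+W^\top b,\qquad b=Dp.\label{back}
\end{align}
By Lemma \ref{lem:robust}, this system has the unique solution $p=a+R(W,D)^\top Da$, and $\|p\|+\|b\|\lesssim1$. For network $0$, the limit $h$ is continuous on $\cB$ by \eqref{cmp}. It solves $h=W\psi(h)+Ux$, and $I-WD$ is invertible. By the implicit function theorem, $f$ is $C^1$ in the interior of $\cB$, with
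\begin{align}
\nabla f=\mathrm{vec}(bz^\top,\ bx^\top,\ z).\label{grad}
\end{align}
For $k\ge1$ we take \eqref{grad} as the definition of $\nabla f$.

Let unprimed quantities refer to network $0$ at $\theta\in\cB$, and primed ones to network $k\ge0$ at $\theta'\in\cB$. Subtracting the two systems \eqref{back} gives
\begin{align}
p-p'=R(W,D')^\top\big[(D-D')p+D'\phi\big]+\phi,\qquad \phi=a-a'+(W-W')^\top b'.\label{pdiff}
\end{align}
Since $b-b'=D'(p-p')+(D-D')p$, it follows that
\begin{align}
\|p-p'\|+\|b-b'\|&\lesssim\|D-D'\|_F\|p\|_\infty+\|\theta-\theta'\|,\label{bdiff}\\
\|\nabla f-\nabla f'\|&\lesssim\|z-z'\|+\sqrt m\,\|b-b'\|.\label{gdiff}
\end{align}

\emph{Initialization.} By Proposition \ref{prop:forward} and \eqref{near}, $\|G(0)/m-K\|\lesssim n/\sqrt m=\eps\lambda_*$. Hence $\lambda_0\ge m\lambda_*/2$ and $\|G(0)\|\le2m\|K\|$. Given $W(0)$ and $U(0)$, the output $f(0)$ is a centred Gaussian of variance at most $C$, and each coordinate of $p(0)$ is a centred Gaussian of variance $\lesssim1/m$. So w.o.p.\ the residual $r=\hat y-y$ and the backward vectors satisfy
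\[
\|r(0)\|\le2\Lambda\sqrt n,\qquad \|p(0)\|_\infty\lesssim m^{-1/2}.
\]
Apply \eqref{cmp}, \eqref{bdiff} and \eqref{gdiff} with $\theta(0)$ as the unprimed point. For network $0$, everywhere on $\cB$, we obtain
\begin{align}
\|p-p(0)\|\lesssim\rho/\sqrt m,\qquad \|\nabla f-\nabla f(0)\|\lesssim\rho.\label{pball}
\end{align}

\emph{Descent.} Let $J$ be the matrix with rows $\nabla f(x_i)^\top$. On $\cB$,
\[
\|T-T(0)\|_F\le\|J-J(0)\|_F\lesssim\sqrt n\,\rho=\eps\sqrt{m\lambda_*},
\]
so both norms are at most $\sqrt{\lambda_0}/16$. In particular $\lambda_{\min}(JJ^\top)\ge\lambda_{\min}(G)\ge\lambda_0/2$ on $\cB$. Moreover $JJ^\top=G+P\circ(G+X^\top X)$, where $P_{ij}=b(x_i)^\top b(x_j)$. Schur's inequality $\|P\circ S\|\le\|S\|\max_iP_{ii}$, valid for positive semi-definite $P$ and $S$, gives $\|J\|^2\lesssim m\|K\|+\|X\|^2$. Thus $\eta\|J\|^2\le1/2$ on $\cB$.

We prove by induction that $\|r(\tau)\|\le\|r(0)\|$ and $\|\theta(\tau)-\theta(0)\|\le8\Lambda\rho/\sqrt m$. Write $J,r$ for the values at time $\tau$. The next step has length $\eta\|J^\top r\|\le\|r\|/\|J\|\le4\Lambda\rho/\sqrt m$, so it stays in the interior of $\cB$. Let $\bar J$ be the average of the Jacobian along this step. Then $r(\tau+1)=r-\eta\bar JJ^\top r$, and
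\[
\|(\bar J-J)^\top r\|\le\tfrac18\sqrt{\lambda_0}\,\|r\|\le\tfrac14\|J^\top r\|.
\]
Expanding the square gives
\[
\|r(\tau+1)\|^2\le\|r\|^2-\eta\|J^\top r\|^2\le(1-\eta\lambda_0/2)\|r\|^2 .
\]
The first inequality also gives $\eta\|J^\top r\|\le2\sqrt{2/\lambda_0}\,(\|r\|-\|r(\tau+1)\|)$. Summing, we get for $s\le\tau$
\begin{align}
\|\theta(\tau+1)-\theta(s)\|\le\frac{4\|r(s)\|}{\sqrt{m\lambda_*}}.\label{path}
\end{align}
The case $s=0$ closes the induction. Finally, $8\Lambda\rho/\sqrt m=8\Lambda\sqrt\eps\,m^{-1/4}\le m^{-1/4}$ and $\|\nabla\Phi\|^2=\|J^\top r\|^2\ge\lambda_0\Phi$.\qed

\section{Proof of Proposition \ref{prop:sup}}\label{app:sup}
We work on the event of the previous appendix, and $\theta(\tau)$ denotes the trajectory of network $0$.

\emph{Step 1: a grid of times.} Let $\tau_*=\lceil\Lambda^2/(\eta m\lambda_*)\rceil$, so that $\eta\tau_*\le2\Lambda^2/(m\lambda_*)\le1$. Then $\|r(\tau_*)\|\le e^{-\Lambda^2/8}\|r(0)\|$. By \eqref{path}, $\|\theta(\tau)-\theta(\tau_*)\|\le m^{-2}$ for all $\tau\ge\tau_*$.

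Let $\mathcal T$ consist of the multiples of $\max\{1,\lfloor m^{-4}/\eta\rfloor\}$ in $[0,\tau_*]$. This deterministic set has at most $2m^4+1$ elements. Along the trajectory $\|\nabla\Phi\|\lesssim n\sqrt m\le Cm$. Hence for every $\tau\ge0$ there is $\tau^-\in\mathcal T$ with
\begin{align}
\tau^-\le\tau,\qquad \|\theta(\tau)-\theta(\tau^-)\|\le2m^{-2}.\label{grid}
\end{align}

\emph{Step 2: the muted trajectories.} For $k\in[m]$, let $\theta^{[k]}(\tau)$ be gradient descent for network $k$, started at $\theta(0)$ and using \eqref{grad}. Primes now refer to this process. If at some time a forward recursion does not converge, or a system \eqref{back} is singular, we freeze the process and set $b'=0$ and $p'=a'$.

Call the following weights \emph{attached to $k$}: row $k$ and column $k$ of $W$, row $k$ of $U$, and $a_k$. In network $k$ we have $z'^l_k=b'_k=0$. So the attached weights receive zero gradient. They also have no influence on $z'^l$, on $b'$, on the outputs, or on the freezing time. Condition on all the other initial weights. Then $z'^l$ and $b'$ are fixed at every time, and
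\[
h'^l_k=e_k^\top W(0)z'^{l-1}+e_k^\top U(0)x,\qquad p'_k=a_k(0)+b'^\top W(0)e_k
\]
are centred Gaussians with variances $2+\sigma^2\|z'^{l-1}\|^2/m$ and $(1+\sigma^2\|b'\|^2)/m$.

Consider these variables for all $k$, all inputs, all times in $\mathcal T$ and all $l\le2\ell$. There are at most $m^8$ of them. With probability at least $1-2m^{-\nu-1}$, each is at most $\sqrt{2(\nu+9)\log m}$ times its conditional standard deviation in absolute value. We intersect with this event. When $\theta^{[k]}(\tau)\in\cB$, the first variance is at most $\bar q$, by Proposition \ref{prop:forward} and \eqref{near}, and the second is $\lesssim1/m$. Thus
\begin{align}
|h'^l_k|\le B/2,\qquad |p'_k|\lesssim m^{-1/2}\qquad\text{if }\tau\in\mathcal T,\ l\le2\ell,\ \theta^{[k]}(\tau)\in\cB.\label{gauss}
\end{align}

Put $\Delta_k(\tau)=\theta(\tau)-\theta^{[k]}(\tau)$. We claim that
\begin{align}
\max_k\|\Delta_k(\tau)\|\lesssim\eps\,m^{-1/2}\qquad(\tau\le\tau_*).\label{claim}
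\end{align}
We argue by induction, assuming only that $\|\Delta_k(s)\|\le m^{-1/2}$ for all $k$ and all $s\le\tau<\tau_*$. The exponents obtained below therefore do not depend on $\tau$. At these times $\theta^{[k]}(s)\in\cB$, so no process has been frozen, and \eqref{cmp} gives
\begin{align}
\|h-h'\|+\|z-z'\|+\|D-D'\|_F\lesssim1.\label{one}
\end{align}

\emph{Step 3: the backward vectors have small coordinates.} In \eqref{pdiff}, split
\[
(D-D')p=(D-D')p(0)+(D-D')(p-p(0)).
\]
By \eqref{one}, the first term has Euclidean norm $\lesssim m^{-1/2}$. By \eqref{pball} and Cauchy--Schwarz, the second has $\ell_1$ norm $\lesssim\rho/\sqrt m$. Use the operator-norm bound of Lemma \ref{lem:robust} for the first term and the entrywise bound for the second. This gives
\[
|p_k-p'_k|\lesssim m^{-1/2}+\rho^2/m\le2m^{-1/2}.
\]
This holds for every $k$, so \eqref{gauss} yields $\|p\|_\infty\lesssim m^{-1/2}$ at the grid times $s\le\tau$. By \eqref{cmp}, \eqref{bdiff} and \eqref{grid}, we also have $\|p(s)-p(s^-)\|\lesssim m^{-3/2}$. Therefore
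\begin{align}
\|p(s)\|_\infty\lesssim m^{-1/2}\qquad\text{for all }s\le\tau.\label{pinf}
\end{align}

\emph{Step 4: the effect of one neuron.} Fix $k$ and $s\le\tau$, and write $\Delta=\Delta_k(s)$. By \eqref{bdiff}, \eqref{gdiff}, \eqref{one} and \eqref{pinf}, we have $\|\nabla f-\nabla f'\|\lesssim1$. Next, the relation $a=p-W^\top b$ and the two equilibrium equations give
\[
f-f'=p^\top\big[z-z'-D(h-h')\big]+b^\top(W-W')z'+b^\top(U-U')x+(a-a')^\top z'.
\]
The bracket has $\ell_1$ norm at most $C\Lambda(\|h-h'\|^2+1)\lesssim1$, so the first term is $\tO(m^{-1/2})$ by \eqref{pinf}. In the remaining terms, replacing $z'$ by $z$ costs $\tO(\|\Delta\|)$ and produces $\langle\nabla f,\Delta\rangle$. Collecting the $n$ inputs, we have shown that
\[
r-r'=J\Delta+w,\qquad \|w\|\lesssim\sqrt{n/m},\qquad \|J-J'\|\lesssim\sqrt n .
\]
Since $\|J\|\lesssim\sqrt{mn}$, we also get $\|r'\|\lesssim\sqrt n$.

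\emph{Step 5: closing the induction.} The two updates give
\[
\Delta_k(s+1)=\Delta-\eta J^\top(r-r')-\eta(J-J')^\top r'.
\]
The last term has norm $\lesssim\eta n$. Using $J\Delta=r-r'-w$ and $\eta\|J\|^2\le1$, we find
\[
\|\Delta-\eta J^\top(r-r')\|^2\le\|\Delta\|^2-\eta\|r-r'\|^2+2\eta\|w\|\,\|r-r'\|\le\|\Delta\|^2+\eta\|w\|^2 .
\]
Thus $\|\Delta_k(s+1)\|\le(\|\Delta_k(s)\|^2+\eta\beta_1^2)^{1/2}+\eta\beta_2$, where $\beta_1\lesssim\sqrt{n/m}$ and $\beta_2\lesssim n$. Since $\Delta_k(0)=0$, iterating this inequality gives
\[
\|\Delta_k(\tau+1)\|\le\beta_1\sqrt{\eta\tau_*}+\beta_2\,\eta\tau_*\lesssim\frac{\rho+\rho^2}{m}\lesssim\eps\,m^{-1/2}.
\]
This is at most $m^{-1/2}$ when $C_*$ is large. The induction is complete, and \eqref{claim} follows.

\emph{Step 6: conclusion.} Let $\tau\in\mathcal T$ and $l\le2\ell$. By \eqref{cmp} and \eqref{claim}, $|h^l_k-h'^l_k|\lesssim\eps$ for every $k$. With \eqref{gauss}, this gives $\|h^l\|_\infty\le B/2+1$. By \eqref{near}, $\|h^l-h^{2\ell}\|\le1$ for $l>2\ell$. By \eqref{cmp} for network $0$, moving $\theta$ by at most $3m^{-2}$ changes each $h^l$ by at most $1$. In view of \eqref{grid}, we conclude that $\|h^l\|_\infty\le B/2+3\le B$ for all $l$, on the ball of radius $m^{-2}$ around every iterate.\qed

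\section{Proof of Theorem \ref{thm:K}}\label{app:K}
(a) Let $\Sigma_0=0$ and $\Sigma_{l+1}(s)=2s+\sigma^2Q(\Sigma_l(s))$, so that $\Sigma_l\to\Sigma$ on $[-1,1]$. The series $Q$ has nonnegative coefficients. By induction, each $\Sigma_l$ is a power series whose coefficients are nonnegative, nondecreasing in $l$, and of sum at most $q_*$. By dominated convergence, $\Sigma$ is also such a series. Its linear coefficient is at least $2$. Consequently $Q(\Sigma(s))=\sum_j\kappa_js^j$, where the $\kappa_j\ge0$ depend only on $\varphi$ and $\sigma_w$.

Since $\varphi$ is continuous and not affine, $\mu_j\ne0$ for some $j\ge2$. Suppose that $\Sigma$ is a polynomial, necessarily of some degree $p\ge1$. Then $s^{jp}$ has a positive coefficient in $2s+\sigma^2Q(\Sigma(s))=\Sigma(s)$, which is impossible because $jp>p$. Hence infinitely many $\kappa_j$ are positive.

Let $\beta=\max_{i\ne i'}|x_i^\top x_{i'}|/d$, which is less than $1$ by Assumption 2. We have $K=\sum_j\kappa_j(X^\top X/d)^{\circ j}$, and each Hadamard power is positive semi-definite. By Gershgorin's theorem,
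\[
\lambda_*\ge\kappa_j\big(1-(n-1)\beta^j\big)\qquad\text{for every }j\ge1.
\]
Taking $j$ large with $\kappa_j>0$ shows that $\lambda_*>0$. If $\beta\le n^{-\alpha}$, then any fixed $j\ge2/\alpha$ with $\kappa_j>0$ gives $\lambda_*\ge\kappa_j/2$.

(b) If $\varphi$ is affine, then by induction every row of $T^{(l)}$ lies in the span of the rows of $X$ and the all-ones vector. This subspace does not depend on $\theta$ and has dimension at most $d+1<n$. It contains $\hat y$ whenever the equilibrium exists, and almost every $y$ is at a positive distance from it.\qed

\end{document}
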